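\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\parskip \medskipamount

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{\bf Mode locking in the integral representation\\ of Skorokhod reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a never-vanishing solution of the integral equation for Skorokhod reflection must have the same increments as the net input. The arrival and service measures are atomless, stationary and ergodic, and the service measure has full support. Never-vanishing stationary solutions exist precisely when the net input is bounded below. We show that they all have the expected increments if and only if a certain rotation number is strictly increasing in the buffer level. For constant service and a continuous periodic arrival rate with the same mean, every plateau of the rotation number carries stationary solutions that violate first-in-first-out order and are not functions of the input.
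\end{abstract}

\section{Introduction}

Skorokhod reflection \cite{SK} makes a continuous path nonnegative by adding a nondecreasing function that grows only while the sum is zero. When the path is the difference $X=A-C$ of an arrival measure and a service measure, its reflection is the content of a fluid queue. For a stable queue with atomless, stationary and ergodic $A$ and $C$, the stationary content satisfies
\begin{equation}\label{ir}
Q(t)=\int_{-\infty}^t \1(Q(s)>C(s,t])\,dA(s),\qquad t\in\R .
\end{equation}
This was found in \cite{KZD} for a constant service rate and in \cite{KL} in general.

As an equation for an unknown $Q$, \eqref{ir} describes a buffer in which fluid arriving at time $s$ stays until $Q(s)$ further units of service have been offered. Anantharam and Konstantopoulos \cite{AK} proved that its version on a half-line has a largest solution, namely the reflection. There are smaller solutions, such as $Q\equiv0$, because fluid that finds the buffer empty can leave at once. One may suspect that the empty state is the only source of trouble. A reflected path has the increments of $X$ as long as it is positive, so we ask:
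\begin{quote}
\em If a solution of \eqref{ir} never vanishes, must $Q-X$ be constant?
\end{quote}

It need not be. If $C$ is Lebesgue measure and $A$ has period one and mass one per period, then $Q\equiv1$ is a solution. The cause is a resonance between the sojourn time and the input. We show that, for stationary solutions and a service measure of full support, resonance in a suitable sense is both necessary and sufficient. The map from arrival times to departure times has a rotation number, which depends on the level of the buffer, and $Q-X$ can oscillate between two positive levels exactly when their rotation numbers agree. For sinusoidal input these maps form Arnold's family of circle maps \cite{AR}, and the additional solutions live in the Arnold tongues.

We take from \cite{AK} the use of the unknown $B=Q-X$, monotone iteration, and the maps $\sigma_B$, which we need only for constant $B$. Our Lemma \ref{levels} puts \eqref{ir} in the form of Brenier's transport-collapse operator \cite{BR}. Indeed, when $A$ and $C$ are Lebesgue measure, the right-hand side of \eqref{ir} is one step of his scheme for the Burgers equation. With constant service, \eqref{ir} is also the linear link delay model of traffic theory \cite{FR} with zero free-flow time. That model is known to preserve the order of arrivals when it starts empty with a positive free-flow time.

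Mode locking is classical for circle maps \cite{AR,HE}. For maps of the line with quasi-periodic or random displacement, which arise from variable delays, see \cite{HL,MKR}. Bjerkl\"ov and J\"ager \cite{BJ} showed that mode locking of a quasi-periodically forced circle map yields a trapping annulus, and our Lemma \ref{zones} is in the same spirit. Mode locking and chaos have also been observed in a queueing model with feedback \cite{HLA}. In our setting the arrival and service measures are fixed in advance.

Section \ref{theprob} contains the precise question and the results. Section \ref{aux} develops the tools, and Sections \ref{pf1} and \ref{pf2} prove the two theorems.

\section{The problem}\label{theprob}

Fix a complete probability space with a measurable, measure-preserving, ergodic flow. A process, random measure or random set is called {\em stationary} if the flow acts on it by translation of time. Throughout, $A$ and $C$ are stationary atomless random measures on $\R$ with intensities $a,c\in(0,\infty)$, and {\em $C$ has full support}. The space may carry more randomness than $A$ and $C$. We write $A(t)$, $C(t)$ for primitives of the two measures, $X(t):=A(t)-C(t)$, and $\Theta(Q)(t)$ for the right-hand side of \eqref{ir}.

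We shall often use the following fact, which we call {\em recurrence}: a stationary random set is almost surely either empty or unbounded in both directions. It holds because no nonzero finite measure on $\R$ is translation invariant.

\begin{definition}
A {\em positive stationary solution} is a stationary process which, almost surely, satisfies \eqref{ir} and $0<Q(t)<\infty$ for all $t\in\R$.

Given a realization of $(A,C)$, a {\em forward solution} is a measurable, locally bounded $Q:\R\to[0,\infty)$ such that $Q(t)=\Theta(Q)(t)>0$ for all $t\ge0$ and, for some $w<0$,
\begin{equation}\label{past}
Q(s)\le C(s,0],\qquad s\le w .
\end{equation}
\end{definition}

A forward solution need not obey any equation before time $0$. Condition \eqref{past} says that the fluid present at time $0$ arrived during a bounded interval.

\begin{proposition}\label{exist}
A positive stationary solution exists if and only if
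\begin{equation}\label{below}
\inf_{t\in\R}X(t)>-\infty\quad\text{almost surely.}
\end{equation}
Almost every path of a positive stationary solution is a forward solution.
\end{proposition}

Our question therefore concerns the case \eqref{below}, which forces $a=c$. In that case we choose the primitives so that $\inf X=0$. By recurrence, $X$ is then the stationary Skorokhod reflection:
\[
X(t)=Q^*(t):=\sup_{s\le t}\,(X(t)-X(s)).
\]
For every $b>0$ the process $Q^*+b$ solves \eqref{ir}, since the integrand is $\1(A(s)>C(t)-b)$. In this solution, fluid arriving at time $s$ leaves at time
\[
\phi_b(s):=C^{-1}(A(s)+b).
\]
Superscripts on maps denote iterates. We shall see that the {\em rotation number}
\[
\rho(b):=\lim_{n\to\infty}\frac{\phi_b^n(s)}{n},\qquad b>0,
\]
exists almost surely, is deterministic and independent of $s$, and is continuous and nondecreasing in $b$. {\em Mode locking} means that $\rho$ is constant on some nondegenerate interval.

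\begin{theorem}\label{main}
Assume \eqref{below}.
\begin{itemize}
\item[(i)] Almost surely, for every forward solution $Q$, the numbers
\[
m_*:=\liminf_{t\to\infty}(Q-Q^*)(t),\qquad M_*:=\limsup_{t\to\infty}(Q-Q^*)(t)
\]
satisfy $0\le m_*\le M_*<\infty$, and $\rho$ is constant on $(m_*,M_*)$.
\item[(ii)] Let $0<b_1<b_2$. There is a positive stationary solution with
\[
\inf_{\R}(Q-Q^*)=b_1,\qquad \sup_{\R}(Q-Q^*)=b_2
\]
if and only if $\rho(b_1)=\rho(b_2)$. It can then be chosen to be a function of $(A,C)$.
\end{itemize}
In particular, the following are equivalent: every positive stationary solution is $Q^*$ plus a constant; almost surely, $(Q-Q^*)(t)$ converges as $t\to\infty$ for every forward solution; $\rho$ is strictly increasing.
\end{theorem}

Periodic input fits this setting after a uniformly distributed time shift. For such input the additional solutions can be very far from queue-like behaviour. When $C$ is Lebesgue measure, say that $Q$ has {\em overtaking} if the departure time $s+Q(s)$ is strictly decreasing on some interval of positive $A$-measure.

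\begin{theorem}\label{chaos}
Let $C$ be Lebesgue measure, and let $A$ have a continuous density of period one and mean one. Let $I\subset(0,\infty)$ be a nonempty open interval on which $\rho$ is constant. Then there are an integer $\ell\ge1$ and a measurable family of distinct solutions $Q_\xi$ of \eqref{ir}, indexed by $\xi\in\{0,1\}^{\Z}$, such that
\begin{itemize}
\item[(i)] $Q_\xi-Q^*$ takes all its values in $I$;
\item[(ii)] shifting $\xi$ by one place translates $Q_\xi$ by $\ell$;
\item[(iii)] $Q_\xi$ has overtaking for all $\xi$, with at most one exception.
\end{itemize}
\end{theorem}

Take $\xi$ to be a sequence of fair coin tosses, and shift time by an independent uniform variable on $[0,\ell)$. We obtain a stationary ergodic solution with overtaking, whose conditional law given the input has no atoms.

Both sides of the alternative in Theorem \ref{main} occur for simple inputs.

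\begin{corollary}\label{rigid}
Assume \eqref{below}. If $Q^*$ almost surely vanishes on intervals of arbitrarily large $C$-measure, then $\rho$ is strictly increasing.
\end{corollary}

\begin{corollary}\label{sine}
Let $C$ be Lebesgue measure and $A'(t)=1+h\sin2\pi t$, with $0<h\le1$. Then every nonempty open interval in $(0,\infty)$ contains one on which $\rho$ is constant. Hence every $Q^*+b$, $b>0$, is a uniform limit of solutions with overtaking.
\end{corollary}

In contrast, suppose that the sine term is omitted on each interval $[n,n+1)$ independently, with a fixed positive probability. However small that probability is, Corollary \ref{rigid} applies and all the additional positive stationary solutions disappear.

The mechanism behind Theorem \ref{chaos} can be seen explicitly for an on-off source. Let $C$ be Lebesgue measure, and let $A$ have density $2$ on the intervals $[n-\frac14,n+\frac14]$, $n\in\Z$, and $0$ elsewhere. For $0<\kappa\le1$ put $\psi_\kappa(u):=\max(-\frac14,\min(\frac14,u/\kappa))$. Given numbers $\kappa_n\in(0,1]$ with
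\[
\kappa_{n+1}=|2\kappa_n-1|,\qquad n\in\Z,
\]
let $Q(n+u):=1+u-\psi_{\kappa_n}(u)$ for $|u|\le\frac14$, and let $Q:=1$ elsewhere. Fluid arriving at $n+u$ leaves at $n+1+v$, where $v=2u-\psi_{\kappa_n}(u)$. So the departure rate is $1$ for $\kappa_{n+1}/4<|v|<1/4$ and is constant in between. Of the unit mass that arrived near $n$, the amount gone by time $n+1+v$ is therefore $\frac12+v+\psi_{\kappa_{n+1}}(v)$, while $\frac12+2v$ has newly arrived. This verifies \eqref{ir}. Thus the integral equation contains the tent map.

To prove Theorem \ref{main}(i), we trace high and low values of $Q-Q^*$ backwards in time and show that the two traces can be kept in order, which is impossible if their rotation numbers differ. For the converse, we find stationary intervals on which $Q-Q^*$ can be prescribed consistently, and fill in the rest by iteration. We do not attempt to list all the solutions belonging to a given plateau.

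\section{Auxiliary results}\label{aux}

We discard a null set so that $A(\cdot)$ and $C(\cdot)$ map $\R$ onto $\R$. Assumption \eqref{below} is not made until Lemma \ref{rot}. Define $\phi_b$ as above for all real $b$, and let
\[
\sigma_b(t):=\max\{s:\ A(s)+b\le C(t)\}.
\]
The map $\phi_b$ is continuous, nondecreasing and onto, and it increases strictly with $b$. The quantity $\sigma_b(t)$ increases with $t$ and decreases with $b$. Moreover,
\begin{equation}\label{galois}
A(\sigma_b(t))+b=C(t),\qquad \phi_b(\sigma_b(t))=t,\qquad s\le\sigma_b(t)\iff\phi_b(s)\le t .
\end{equation}
Given a measurable $Q:\R\to[0,\infty)$, put
\[
B:=Q-X,\qquad D:=C+Q=A+B,\qquad G(t):=\{b\in\R:\ B(\sigma_b(t))>b\}.
\]
The integrand in \eqref{ir} is $\1(D(s)>C(t))$, and $b\in G(t)$ if and only if $D(\sigma_b(t))>C(t)$. We write $|E|$ for the Lebesgue measure of a set $E$.

\begin{lemma}\label{levels}
For every such $Q$ and every $t$,
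\begin{equation}\label{tc}
\Theta(Q)(t)=|G(t)\cap(-X(t),\infty)| .
\end{equation}
If $Q$ is a forward solution and $t\ge0$, then $G(t)\supset(-\infty,-X(t)]$ and, for all real $\gamma$,
\begin{equation}\label{balance}
B(t)-\gamma=|G(t)\cap(\gamma,\infty)|-|(-\infty,\gamma)\setminus G(t)| .
\end{equation}
\end{lemma}
\begin{proof}
The map $b\mapsto\sigma_b(t)$ carries Lebesgue measure on $(-X(t),\infty)$ to the restriction of $A$ to $(-\infty,t)$. This gives \eqref{tc}. If $b\le-X(t)$ then $s:=\sigma_b(t)\ge t$, so for a forward solution $D(s)>C(s)\ge C(t)$, and $b\in G(t)$. Now \eqref{balance} holds at $\gamma=-X(t)$ by \eqref{tc}, and both of its sides are affine in $\gamma$ with slope $-1$.
\end{proof}

\begin{lemma}\label{depart}
If $Q$ is a forward solution, then $C-B$ is nondecreasing on $[0,\infty)$, and $Q$ is bounded away from zero on compact subsets of $[0,\infty)$.
\end{lemma}
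\begin{proof}
For $t\ge0$, \eqref{past} gives
\[
C(t)-B(t)=A(t)-Q(t)=A(w)+\int_w^t\1(D(s)\le C(t))\,dA(s).
\]
This is nondecreasing and right-continuous in $t$. So $Q$ is lower semicontinuous on $[0,\infty)$, where it is positive.
\end{proof}

\begin{lemma}\label{trace}
Let $Q$ be a forward solution and $0\le u\le t$.
\begin{itemize}
\item[(i)] If $B(t)>\gamma$, there is $s<u$ with $B(s)>\gamma$ and $D(s)>C(u)$.
\item[(ii)] If $B(t)<\gamma$, there is $s<u$ with $B(s)<\gamma$ and $A(s)+\gamma>C(u)$.
\end{itemize}
Consequently,
\begin{equation}\label{bounds}
-X(u)\le B(t)\le\sup_{[w,0]}B .
\end{equation}
\end{lemma}
\begin{proof}
Let $\eta>0$ be a lower bound for $Q$ on $[u,t]$.

(i) By \eqref{balance}, $G(t)$ contains some $b>\max(\gamma,B(t)-\eta/2)$. The point $s=\sigma_b(t)$ satisfies $B(s)>\gamma$, $D(s)>C(t)\ge C(u)$ and $A(t)-A(s)=X(t)+b>\eta/2$. If $s\ge u$, repeat the step from $s$. Each step lowers $A$ by at least $\eta/2$, so we eventually pass below $u$.

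(ii) By \eqref{balance}, some $b<\gamma$ is not in $G(t)$. Then $b>-X(t)$, so $s=\sigma_b(t)<t$. Also $B(s)\le b<\gamma$, $A(s)+\gamma>C(t)\ge C(u)$, and $C(t)-C(s)\ge Q(s)$. If $s\ge u$, then $C$ has dropped by at least $\eta$, and we repeat the step. Again the procedure ends.

In (ii) we get $\gamma>C(u)-A(u)$, which proves the first inequality in \eqref{bounds}. In (i) with $u=0$ we get $s\in(w,0)$ by \eqref{past}, which proves the second.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exist}]
Under \eqref{below}, $Q^*+1$ is a positive stationary solution. Conversely, let $Q$ be one. From \eqref{ir},
\begin{equation}\label{up}
Q(t)\le Q(s)+A(s,t],\qquad s\le t .
\end{equation}
So $Q$ is locally bounded, and the stationary sequence $Q(-n+1)-Q(-n)$ has an integrable positive part. By the ergodic theorem, $(Q(0)-Q(-n))/n$ converges almost surely in $[-\infty,\infty)$. It tends to $0$ in probability, so the limit is $0$. Using \eqref{up} between integers, we get $Q(s)=o(|s|)$ as $s\to-\infty$. Since $C(s,0]\sim c|s|$, \eqref{past} holds, and $Q$ is a forward solution.

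By \eqref{bounds}, $X=Q-B$ is bounded below on $[0,\infty)$, and $Q(t)\ge X(t)-X(u)$ for $0\le u\le t$. By stationarity the latter holds for all $u\le t$. Taking $t=0$ shows that $X$ is bounded below on $(-\infty,0]$ too.
\end{proof}

From now on \eqref{below} holds and $X=Q^*$. Then $C(\phi_b(s))-C(s)=Q^*(s)+b$. So the maps $\phi_b$ and $\sigma_b$ are compatible with the flow, and for $b>0$ each application of $\phi_b$ raises $C$ by at least $b$.

\begin{lemma}\label{rot}
The limit defining $\rho(b)$ exists almost surely and is a constant in $(0,\infty)$, independent of $s$. It is continuous and nondecreasing in $b>0$. For $0<\alpha<\beta$ and $K>0$, the following hold almost surely.
\begin{itemize}
\item[(i)] If $\rho(\alpha)<\rho(\beta)$, there is $n\ge1$ such that $\phi_\alpha^n(\sigma_\beta^n(t))<\sigma_K^2(t)$ for arbitrarily large $t$.
\item[(ii)] If $\rho(\alpha)=\rho(\beta)$, then for every $x$ there is $y$ such that $\phi_\beta^n(x)\le\phi_\alpha^n(y)$ for all $n\ge0$.
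\end{itemize}
\end{lemma}
\begin{proof}
For $s<t$ let $N_b(s,t):=\min\{n:\phi_b^n(s)\ge t\}\le1+C(s,t]/b$. Since $\phi_b$ is nondecreasing,
\[
N_b(s,t)+N_b(t,u)-1\le N_b(s,u)\le N_b(s,t)+N_b(t,u),\qquad s<t<u .
\]
By the subadditive ergodic theorem \cite{KI}, $N_b(0,k)/k$ converges almost surely and in $L^1$. The limit is invariant under the flow, so it is a constant $\nu(b)$. The two inequalities above give
\begin{equation}\label{mean}
k\nu(b)\le\E N_b(0,k)\le k\nu(b)+1,\qquad k=1,2,\ldots
\end{equation}
As $N_b(0,k)\to\infty$, we have $\nu(b)>0$. It follows that $\phi_b^n(s)/n\to\rho(b)=1/\nu(b)$ for every $s$. Monotonicity in $b$ is clear.

If $n=N_b(0,k)$ then $\phi_b^{n-1}(0)<k<\phi_b^{n+1}(0)$, so $N_{b'}(0,k)\in\{n,n+1\}$ for $b'$ near $b$. Dominated convergence and \eqref{mean} give $\limsup_{b'\to b}|\nu(b')-\nu(b)|\le2/k$ for every $k$. Hence $\rho$ is continuous.

(i) Let $t_n=\phi_\beta^n(0)$. By \eqref{galois}, $\sigma_\beta^n(t_n)<\phi_\beta(0)$, so $\phi_\alpha^n(\sigma_\beta^n(t_n))\le n\rho(\alpha)+o(n)$. Since $A(t)\sim C(t)\sim ct$, we also have $\sigma_K^2(t_n)\sim t_n\sim n\rho(\beta)$. So for some $n$ the stationary set of $t$ satisfying the stated inequality is nonempty. Apply recurrence.

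(ii) By \eqref{mean}, the nonnegative integers $N_\alpha(0,k)-N_\beta(0,k)$ have mean at most $1$. By Fatou's lemma their lower limit $j$ is finite. If $\phi_\beta^n(0)>\phi_\alpha^{n+j+1}(0)$ held for one $n$, it would hold for all larger $n$. Then $N_\beta(0,k)\le N_\alpha(0,k)-j-1$ for all large $k$, contrary to the definition of $j$. So, given $x\le\phi_\beta^i(0)$, we may take $y=\phi_\alpha^{i+j+1}(0)$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{pf1}

\begin{proof}[Proof of part (i)]
Fix a realization for which $\inf_{u\ge0}X(u)=0$ and Lemma \ref{rot}(i) holds for all rational $\alpha,\beta,K$. Let $Q$ be a forward solution. By \eqref{bounds}, $0\le m_*\le M_*<\infty$.

Suppose that $\rho$ is not constant on $(m_*,M_*)$. Choose rationals $m_*<\alpha<\beta<M_*<K$ with $\rho(\alpha)<\rho(\beta)$, and let $n$ be given by Lemma \ref{rot}(i). Choose $\epsilon>0$ with
\[
2^n\epsilon<\min(\alpha-m_*,\,M_*-\beta,\,K-M_*),
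\]
and put $m=m_*-\epsilon/2$, $M=M_*+\epsilon/2$. Take $v\ge0$ such that $m<B<M$ on $[v,\infty)$. Call $t\ge0$ {\em late} if $\sigma_m(t)\ge v$ and $C(t)\ge\sup_{s\le v}D(s)$. The supremum is finite by \eqref{past}, so all large $t$ are late.

Let $t$ be late. If $b<m$ then $\sigma_b(t)\ge v$, so $b\in G(t)$. If $b\in G(t)$ then $D(\sigma_b(t))>C(t)$, so $\sigma_b(t)>v$ and $b<M$. Thus \eqref{balance} becomes
\begin{equation}\label{late}
B(t)-m=|[m,M]\cap G(t)|,\qquad M-B(t)=|[m,M]\setminus G(t)| .
\end{equation}
Next, $B$ takes values above $M-\epsilon$ and values below $m+\epsilon$ at arbitrarily large times. For late $u$, Lemma \ref{trace} shows that values of both kinds occur at points $s<u$ with $A(s)+K>C(u)$, that is, in the interval $(\sigma_K(u),u)$.

Choose $t$ as in Lemma \ref{rot}(i), so large that $\sigma_K^{n+2}(t)$ is late. There are then points
\[
\sigma_K^2(t)<y_0<\sigma_K(t)<x_0<t
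\]
for which the following holds with $j=0$:
\begin{equation}\label{pair}
y_j<x_j,\qquad B(y_j)<m+2^j\epsilon,\qquad B(x_j)>M-2^j\epsilon .
\end{equation}
Suppose that \eqref{pair} holds for some $j<n$, and that $y_j\ge\sigma_K^{j+2}(t)$. By \eqref{late} we can pick
\begin{align*}
b&\in(m+2^j\epsilon,\ m+2^{j+1}\epsilon)\setminus G(y_j),\\
b'&\in(M-2^{j+1}\epsilon,\ M-2^j\epsilon)\cap G(x_j).
\end{align*}
Put $y_{j+1}=\sigma_b(y_j)$ and $x_{j+1}=\sigma_{b'}(x_j)$. Then $B(y_{j+1})\le b$, $B(x_{j+1})>b'$ and $y_{j+1}\ge\sigma_K^{j+3}(t)$. By Lemma \ref{depart},
\begin{align*}
A(y_{j+1})=C(y_j)-b&<C(y_j)-B(y_j)\\
&\le C(x_j)-B(x_j)<C(x_j)-b'=A(x_{j+1}).
\end{align*}
So \eqref{pair} holds for $j+1$.

At each step $b<\alpha$ and $b'>\beta$, whence $y_j\le\phi_\alpha(y_{j+1})$ and $x_{j+1}\le\sigma_\beta(x_j)$. Therefore
\[
\sigma_K^2(t)<y_0\le\phi_\alpha^n(y_n)\le\phi_\alpha^n(x_n)\le\phi_\alpha^n(\sigma_\beta^n(t)),
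\]
contrary to the choice of $t$.
\end{proof}

We turn to the construction of solutions. Fix $0<b_1<b_2$, and write $f=\phi_{b_1}$ and $g=\phi_{b_2}$. The next lemma is deterministic.

\begin{lemma}\label{glue}
Let $Z_i=[x_i,y_i]$, $i\in\Z$, be disjoint intervals, and let $d\ge1$ be an integer such that $g(x_i)=x_{i+d}$ and $f(y_i)=y_{i+d}$ for all $i$. Let $r_i:(b_1,b_2)\to Z_i$ be nonincreasing functions. Suppose that, for each $i$, the functions $b\mapsto\phi_b(r_i(b))$ and $r_{i+d}$ have the same distribution under Lebesgue measure. Then \eqref{ir} has a solution $Q=X+B$ with $b_1\le B\le b_2$ and
\begin{equation}\label{profile}
B(t)=b_1+|\{b\in(b_1,b_2):\ r_i(b)>t\}|,\qquad t\in Z_i,\quad i\in\Z .
\end{equation}
The construction is measurable and commutes with translations of time.
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the class of measurable $B:\R\to[b_1,b_2]$ satisfying \eqref{profile}. For $B\in\mathcal B$, \eqref{tc} gives
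\[
\Psi(B)(t):=\Theta(X+B)(t)-X(t)=b_1+|G(t)\cap(b_1,b_2)| .
\]
We claim that $\Psi(B)\in\mathcal B$. Let $t\in Z_{i+d}$ and $b\in(b_1,b_2)$. Since $\phi_b(x_i)<t<\phi_b(y_i)$, the point $\sigma_b(t)$ lies in $Z_i$. By \eqref{profile}, $b\in G(t)$ if and only if $r_i(b+)>\sigma_b(t)$. Apart from countably many $b$, this is equivalent to $\phi_b(r_i(b))>t$, by \eqref{galois}. The hypothesis on distributions now shows that $\Psi(B)$ satisfies \eqref{profile}.

The class $\mathcal B$ has a least element $B_0$, equal to $b_1$ outside the $Z_i$. As $\Psi$ preserves order, the functions $\Psi^k(B_0)$ increase to some $B\in\mathcal B$. The inequality in \eqref{ir} is strict, so the integrands also increase to the integrand for $X+B$. Monotone convergence gives $\Psi(B)=B$.
\end{proof}

\begin{lemma}\label{zones}
Suppose that $\rho(b_1)=\rho(b_2)$. Then, almost surely, there are $d$, $Z_i$ and $r_i$ as in Lemma \ref{glue}, with
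\[
y_{i-1}<x_i<r_i(b),\qquad i\in\Z,\quad b_1<b<b_2 .
\]
Up to their numbering, they are functions of $(A,C)$ that commute with translations of time.
\end{lemma}
\begin{proof}
By Lemma \ref{rot}(ii) we can define
\[
T(x):=\min\{y:\ g^n(x)\le f^n(y)\text{ for all }n\ge0\}.
\]
Let $L:=T(\R)$, a stationary set. We have $y\ge T(x)$ if and only if $y\ge x$ and $f(y)\ge T(g(x))$. The second condition implies the first, because $T(g(x))\ge g(x)>f(x)$. Since $f$ is continuous and onto, $f(T(x))=T(g(x))$. As $g$ is onto, $f(L)=L$.

Let $y<y'=T(x)$ be points of $L$. Then $f^n(y)<g^n(x)$ for some $n$, and hence
\begin{equation}\label{ahead}
f^n(y)<g^n(x)\quad\text{for all large }n .
\end{equation}
On the other hand, $g^{n+1}(x)\le f^{n+1}(y')$ means that $A(g^n(x))+b_2\le A(f^n(y'))+b_1$. Therefore
\begin{equation}\label{gap}
A(f^n(y'))-A(f^n(y))\ge b_2-b_1\quad\text{for all large }n .
\end{equation}
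In particular, $f$ is injective on $L$.

By recurrence there is a finite $K$ such that $A(t,f^2(t)]\le K$ for arbitrarily large $t$. For $t>u$, the interval $[t,f^2(t)]$ contains $[f^n(u),f^{n+1}(u)]$ for some $n$. So \eqref{gap} shows that $[u,f(u)]$ contains at most $1+K/(b_2-b_1)$ points of $L$, for every $u$. Thus $L$ is locally finite. List it in increasing order as $(y_i)_{i\in\Z}$. As $f$ is an increasing bijection of $L$ with $f(y)>y$, we have $f(y_i)=y_{i+d}$ for some $d\ge1$.

For $b_1<b\le b_2$ define
\[
r_i(b):=\max\{s:\ \phi_b^n(s)\le y_{i+nd}\text{ for all }n\ge0\},\qquad x_i:=r_i(b_2).
\]
The set in braces is closed, is bounded above by $y_i$, and contains every $x$ with $T(x)=y_i$. Clearly $r_i$ is nonincreasing. We have $s\le r_i(b)$ if and only if $s\le y_i$ and $\phi_b(s)\le r_{i+d}(b)$. Here again the second condition implies the first, because $\phi_b(y_i)>y_{i+d}$. Hence $r_i(b)=\sigma_b(r_{i+d}(b))$, and
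\[
\phi_b(r_i(b))=r_{i+d}(b).
\]
This gives $g(x_i)=x_{i+d}$ and the equality of distributions. For $b<b_2$ it also gives
\[
A(r_i(b))=C(r_{i+d}(b))-b>C(x_{i+d})-b_2=A(x_i),
\]
so that $r_i(b)>x_i$.

It remains to prove that $x_i>y_{i-1}$. Write $y_i=T(x)$, so that $x\le x_i$. By \eqref{ahead} with $y=y_{i-1}$, we have $x_{i+nd}>y_{i+nd-1}$ for all large $n$. Applying this to $i=1,\ldots,d$, we see that the stationary set $\{y_i:\ x_i\le y_{i-1}\}$ is bounded above. By recurrence it is empty.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
If $\rho(b_1)=\rho(b_2)$, Lemmas \ref{glue} and \ref{zones} give a stationary solution which is a function of $(A,C)$. It satisfies $b_1\le B\le b_2$, $B(y_i)=b_1$ and $B(x_i)=b_2$.

Conversely, a positive stationary solution is a forward solution by Proposition \ref{exist}, and recurrence gives $m_*=\inf B$ and $M_*=\sup B$. Part (i) and the continuity of $\rho$ complete the proof of (ii). The final equivalences follow from (i), (ii) and these two identities.
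\end{proof}

\begin{proof}[Proof of Corollary \ref{rigid}]
Suppose that $\rho(b_1)=\rho(b_2)$ with $b_1<b_2$, and take the intervals of Lemma \ref{zones}. They satisfy $Z_{i+d}\subset(y_i,y_{i+d}]$ and
\[
C(Z_{i+d})=A(Z_i)-(b_2-b_1).
\]
Let $Q^*=0$ on $[u,v]$. On this interval $A=C$, and $f$ raises $C$ by exactly $b_1$. Some $y_i$ lies in $[u,f(u)]$. For $n\ge1$ with $(n+1)b_1\le C(u,v]$, it follows that $Z_{i+nd}\subset[u,v]$ and
\[
0\le C(Z_{i+nd})\le b_1-(n-1)(b_2-b_1).
\]
So $C(u,v]$ is bounded in terms of $b_1$ and $b_2$, contrary to the hypothesis.
\end{proof}

\section{Proof of Theorem \ref{chaos}}\label{pf2}

Lemma \ref{glue} asks only for an equality of distributions. This leaves room to reverse the order of the levels $b$ from one interval to the next. Near a repelling periodic orbit, the possible patterns of reversals are governed by tent maps. We first need a horseshoe for these. The general theory is in \cite{MS}; we give a direct argument of the standard kind, because we must keep the orbits away from zero.

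\begin{lemma}\label{tent}
Let $(\lambda_n)_{n\in\Z}$ be positive and $q$-periodic, with $\Lambda:=\lambda_0\cdots\lambda_{q-1}>1$. There are a positive multiple $k$ of $q$, a compact interval $J\subset(0,\infty)$, and a continuous injection $\xi\mapsto\kappa$ from $\{0,1\}^{\Z}$ to $J^{\Z}$, such that
\begin{equation}\label{tentrec}
\kappa_{n+1}=|\lambda_n\kappa_n-1|,\qquad n\in\Z,
\end{equation}
and shifting $\xi$ by one place shifts $\kappa$ by $k$ places.
\end{lemma}
\begin{proof}
For $n\ge0$ let $\tau_n$ be the map $\kappa_0\mapsto\kappa_n$ defined by \eqref{tentrec}. Call a nondegenerate compact interval in $[0,\infty)$ {\em $n$-regular} if none of $\tau_0,\ldots,\tau_n$ vanishes in its interior. On a $jq$-regular interval, $\tau_{jq}$ is affine with slope $\pm\Lambda^j$.

It suffices to find $k$, a compact interval $H$, and disjoint $k$-regular intervals $H_0,H_1$ in the interior of $H$, each mapped onto $H$ by $\tau_k$. Indeed, the two inverse branches are then contractions. So each $\xi$ determines a unique solution of \eqref{tentrec} with $\kappa_{jk}\in H_{\xi_j}$ for all $j$, and this solution depends continuously on $\xi$. Since $\kappa_{(j+1)k}$ is interior to $H$, $\kappa_{jk}$ is interior to $H_{\xi_j}$. Hence no term vanishes, and compactness provides $J$.

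Let $\kappa_n^*:=\sum_{j\ge0}(\lambda_n\cdots\lambda_{n+j})^{-1}$. This is the only bounded solution of $\kappa_{n+1}=\lambda_n\kappa_n-1$.

Suppose first that some $\kappa_n^*<1$. After renumbering, we can choose $h$ with $\kappa_0^*<h<1$. Consider the two maps $\kappa_q\mapsto\kappa_0$ given by
\[
\kappa_{q-1}=\frac{1\pm\kappa_q}{\lambda_{q-1}},\qquad \kappa_n=\frac{1+\kappa_{n+1}}{\lambda_n}\quad(0\le n<q-1).
\]
One is an increasing contraction fixing $\kappa_0^*$. The other agrees with it at $0$, is decreasing, and is positive on $[0,h]$. So both send $[0,h]$ into $(0,h)$. Take $k=q$ and $H=[\eta,h]$ with $\eta>0$ small, and let $H_0,H_1$ be the two images of $H$.

Suppose now that all $\kappa_n^*\ge1$. Then $\tau_q$ maps $[0,\kappa_0^*]$ into itself. Fix $j$ with $\Lambda^j>2$. The zeros of $\tau_0,\ldots,\tau_{jq}$ cut $[0,\kappa_0^*]$ into finitely many closed {\em pieces}. An interval containing no piece is cut into at most two parts, and $\tau_{jq}$ stretches the longer part to at least $\Lambda^j/2$ times the original length. Such growth cannot continue forever. So every nondegenerate subinterval of $[0,\kappa_0^*]$ contains an $n$-regular interval that $\tau_n$ maps onto a piece, for some multiple $n$ of $jq$.

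Apply this to two disjoint intervals in the interior of each piece; then $n>0$. We obtain a finite directed graph on the pieces, with two arrows out of each vertex. Let $H$ be a vertex in a strongly connected component that no arrow leaves. Each of the two arrows from $H$ extends to a closed path. By repeating these paths we may give them the same total time $k$. Pulling $H$ back along them yields $H_0$ and $H_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chaos}]
Now $\phi_b=A+b$ commutes with integer translations. Take two levels in $I$. The corresponding set $L$ in the proof of Lemma \ref{zones} is $1$-periodic and locally finite, so $f$ has a periodic orbit modulo $1$. Hence the value of $\rho$ on $I$ is a rational number $p/q$.

Since $\partial_b\phi_b^q\ge1$, the equation
\begin{equation}\label{Rdef}
\phi_{R(s)}^q(s)=s+p
\end{equation}
defines a continuously differentiable, $1$-periodic function $R$. A number $b>0$ is in its range if and only if $\rho(b)=p/q$. Indeed, if $\phi_b^q(s)-s-p$ has no zero, it has constant sign and is bounded away from zero. So $R$ takes every value in $I$. By periodicity and the mean value theorem, there is $s_0$ with $b_0:=R(s_0)\in I$ and $R'(s_0)<0$.

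Let $(s_n)_{n\in\Z}$ be the orbit of $s_0$ under $\phi_{b_0}$, with $s_{n+q}=s_n+p$, and let $\lambda_n:=A'(s_n)$. Differentiating \eqref{Rdef} gives $\lambda_0\cdots\lambda_{q-1}>1$. In particular all $\lambda_n$ are positive.

For a bounded sequence $\zeta$, consider the equations
\begin{equation}\label{orbit}
u_{n+1}=A(u_n)+b_0+\zeta_n,\qquad n\in\Z .
\end{equation}
The operator $v\mapsto(v_{n+1}-\lambda_nv_n)$ on bounded sequences has the bounded inverse
\[
\eta\mapsto\Big(-\sum_{j\ge0}\frac{\eta_{n+j}}{\lambda_n\cdots\lambda_{n+j}}\Big)_{n\in\Z},
\]
and $A'$ is uniformly continuous. By the inverse function theorem, for $\zeta$ in a small ball of the supremum norm, \eqref{orbit} has a unique solution $u(\zeta)$ uniformly close to $(s_n)$, and $u$ is continuously differentiable. Its derivative is given by the last display with $A'(u_n)$ in place of $\lambda_n$. So $u$ reverses order on a small enough ball.

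Given $\xi$, let $\kappa$ be the sequence of Lemma \ref{tent}. Define signs $e=(e_n)$ by $e_0=1$ and $e_{n+1}=e_n\operatorname{sgn}(\lambda_n\kappa_n-1)$. Then $v_n=-e_n\kappa_n$ is bounded and satisfies $v_{n+1}-\lambda_nv_n=e_n$. Thus $v$ is the derivative of $u$ at $0$ in the direction $e$. For small $\delta>0$ and $|z|\le\delta$, put
\[
r_n(b_0+z):=u_n(z\,e_n\,e),\qquad x_n:=u_n(\delta\1),\qquad y_n:=u_n(-\delta\1),
\]
where $\1$ is the constant sequence. Then $x_n\le r_n\le y_n$, and
\begin{equation}\label{slope}
r_n'(b_0)=-\kappa_n\le-\min J<0 .
\end{equation}
The derivative of $u$ is continuous in operator norm, and $s_{n+1}-s_n\ge b_0$. So we can fix $\delta$, independently of $\xi$ and $n$, such that every $r_n$ is strictly decreasing, the intervals $Z_n=[x_n,y_n]$ are disjoint, $A'>0$ on each of them, and $[b_0-\delta,b_0+\delta]\subset I$.

The $n$th term of $z\,e_n\,e$ is $z$. Hence \eqref{orbit} gives
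\begin{equation}\label{flip}
\phi_{b_0+z}(r_n(b_0+z))=r_{n+1}(b_0+e_ne_{n+1}z).
\end{equation}
The maps $z\mapsto\pm z$ preserve Lebesgue measure, so Lemma \ref{glue} applies with $d=1$, $b_1=b_0-\delta$ and $b_2=b_0+\delta$. Let $Q_\xi$ be the resulting solution. It satisfies (i). Uniqueness in \eqref{orbit} gives (ii), with $\ell=kp/q$. By \eqref{profile} and \eqref{slope}, $Q_\xi$ determines $\kappa$, and hence $\xi$.

Finally, unless $\kappa=\kappa^*$, there is $n$ with $e_{n+1}=-e_n$. At $s=r_n(b_0+z)$, \eqref{profile} gives $B(s)=b_0+z$. So, by \eqref{flip},
\[
s+Q_\xi(s)=A(s)+B(s)=r_{n+1}(b_0-z).
\]
As $z$ increases, the arrival time $s$ strictly decreases and the departure time strictly increases. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{sine}]
We use the classical argument for Arnold's family; see \cite{HE}. If $\rho$ is not constant on a given open interval, it takes a rational value $p/q$ at some point $b$ of that interval. Then $b$ is in the range of the function $R$ defined by \eqref{Rdef}. If $R$ were constant, the identity $\phi_b^q(s)=s+p$ would extend to all complex $s$. The entire function $\phi_b$ would then be injective, hence affine, which it is not. So the range of $R$ is a nondegenerate interval containing $b$, and $\rho=p/q$ on its positive part. The last assertion follows from Theorem \ref{chaos}.
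\end{proof}

\end{document}
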